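# A short convergence proof for the modified augmented Lagrange multiplier algorithm for Toeplitz matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Wang stated that their modified augmented Lagrange multiplier (MALM) algorithm converges to the solution of the Toeplitz matrix completion problem if the penalty parameters tend to infinity and their reciprocals have a divergent sum. We give a short elementary proof by showing that the algorithm is an approximate subgradient method. Under these two conditions the iterates approach the solution set, so they converge when the solution is unique, as the statement presupposes. For nondecreasing parameters, which are the ones the algorithm produces, a separate argument with semialgebraic functions removes uniqueness as well. An example shows that a subgradient inclusion used in the original proof can fail.

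**Keywords** Toeplitz matrix · Matrix completion · Augmented Lagrange multiplier · Subgradient method

**Mathematics Subject Classification** 15A83 · 15B05 · 65K05 · 90C25

## 1 Introduction

Matrix completion asks for a matrix of low rank that agrees with some observed entries. Candès and Recht [4] showed that, under suitable sampling assumptions, such a matrix can be found by minimizing the nuclear norm. Methods for this convex problem include singular value thresholding [3], the accelerated proximal gradient method [15], and the augmented Lagrange multiplier (ALM) method of Lin, Chen and Ma [10].

For a Toeplitz matrix, the observations are whole diagonals. Wang, Li and Wang [16] adapted the ALM method to this case by averaging each thresholded matrix along its diagonals, which makes a fast singular value decomposition (SVD) available. Their main result [16, Theorem 1] says that the iterates $A_k$ converge to "the solution" if the penalty parameters satisfy

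$$
\mu_k\to\infty,\qquad \sum_k\mu_k^{-1}=\infty. \tag{1}
$$

The proof in [16] is the only one we know. It bounds the multipliers, derives a primal-dual identity, and then refers to the proof of [10, Theorem 2]. It also relies on an inclusion that the averaging can destroy.

Our observation is that (1) is the classical step-size rule of the subgradient method, and that the MALM algorithm is such a method with steps $\mu_k^{-1}$. Once this is seen (Lemma 1), a single inequality shows that the iterates approach the solution set (Theorem 1). This proves the statement of [16], whose wording presupposes one solution. The proof needs no dual solution, no formula for the subdifferential, and no monotonicity of $\mu_k$. Its last step is the classical argument of Ermoliev [7], Polyak [12] and Shor [14]; see [9] for approximate subgradients.

The problem can, however, have several solutions. To cover that reading too, Theorem 2 shows that the whole sequence converges to one of them if (1) holds and $\mu_k$ is nondecreasing. Only this supplement uses tools beyond linear algebra and elementary analysis.

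**Definition 1** (Singular value thresholding [3]) If $Z=U\,\mathrm{diag}(\sigma_i)V^T$ is an SVD and $t>0$, then $\mathcal D_t(Z)=U\,\mathrm{diag}(\max\{\sigma_i-t,0\})V^T$.

Section 2 recalls the algorithm and its earlier analysis. Section 3 contains the proofs, Section 4 gives two examples, and Section 5 concludes.

**Notation.** Matrices are real and $n\times n$, with $\langle X,Y\rangle=\mathrm{trace}(X^TY)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and distances refer to $\|\cdot\|_F$. For $B$ in the ball $\mathcal B=\{B:\|B\|_2\le1\}$ and any $X$,

$$
\|B\|_F\le\sqrt n,\qquad |\langle B,X\rangle|\le\|X\|_*\le\sqrt n\,\|X\|_F .
$$

The set $\Omega\subset\{-n+1,\dots,n-1\}$ indexes the observed diagonals, and $\bar\Omega$ is its complement. The map $\mathcal P_\Omega$ keeps the diagonals in $\Omega$ and sets the others to zero. The map $\Pi$ replaces each entry by the mean of its diagonal, so it is the orthogonal projector onto the Toeplitz matrices. Thus

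$$
P=\mathcal P_\Omega\Pi,\qquad Q=\mathcal P_{\bar\Omega}\Pi,\qquad N=\mathrm{Id}-\Pi
$$

are orthogonal projectors with mutually orthogonal ranges, and $P+Q=\Pi$.

## 2 Algorithm

### 2.1 The modified augmented Lagrange multiplier method

Let $D=\mathcal P_\Omega(M)$, where $M$ is Toeplitz. Problem (5) of [16] is

$$
\min\ \|A\|_*\quad\text{s.t.}\quad A+E=D,\quad \mathcal P_\Omega(E)=0,\quad A\ \text{Toeplitz}. \tag{2}
$$

The feasible matrices $A$ form the affine space $\mathcal F=D+\operatorname{ran}Q$. The solution set $S\subset\mathcal F$ is nonempty and compact. We write $f^*$ for the optimal value and put $t_k=\mu_k^{-1}$.

**Algorithm 1** (MALM [16, Algorithm 4])

Step 0: Let $Y_0=E_0=0$, $\mu_0>0$ and $k=0$.

Step 1: Compute $X_{k+1}=\mathcal D_{t_k}(D-E_k+t_kY_k)$.

Step 2: Put $A_{k+1}=\Pi X_{k+1}$ and $E_{k+1}=\mathcal P_{\bar\Omega}(D-A_{k+1}+t_kY_k)$.

Step 3: Put $Y_{k+1}=Y_k+\mu_k(D-A_{k+1}-E_{k+1})$, choose $\mu_{k+1}>0$, increase $k$ and return to Step 1.

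In [16], a residual test selects $\mu_{k+1}\in\{\mu_k,\rho\mu_k\}$ with $\rho>1$, so the parameters are nondecreasing. We allow any rule of selection and, like [16], take (1) as a hypothesis. Convergence refers to the infinite sequence, with exact SVDs and no stopping test.

### 2.2 Previous analysis

The argument of [16] carries over the analysis of the ALM method in [10]. It uses the inclusion

$$
\hat Y_{k+1}:=Y_k+\mu_k(D-A_{k+1}-E_k)\in\partial\|A_{k+1}\|_* . \tag{3}
$$

This holds for the ALM method, where $A_{k+1}=X_{k+1}$. After averaging it can fail at every iteration (Example 1). We work instead with a subgradient $B_k$ at the matrix $X_{k+1}$, before it is averaged.

## 3 Convergence

### 3.1 The main theorem

Put $W_k=D-E_k$.

**Lemma 1** *For every $k\ge0$ we have $W_k\in\mathcal F$, $Y_k\in\operatorname{ran}P$ and $\|Y_k\|_F\le\sqrt n$, and there is $B_k\in\mathcal B$ such that*

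$$
X_{k+1}=W_k+t_k(Y_k-B_k),\qquad \langle B_k,X_{k+1}\rangle=\|X_{k+1}\|_*, \tag{4}
$$

$$
W_{k+1}=W_k-t_kQB_k,\qquad Y_{k+1}=PB_k. \tag{5}
$$

*Proof* Take an SVD $W_k+t_kY_k=U\,\mathrm{diag}(\sigma_i)V^T$ and set

$$
B_k=U\,\mathrm{diag}(\min\{\sigma_i/t_k,1\})V^T .
$$

Then (4) follows from Definition 1.

The assertions on $W_k$ and $Y_k$ hold for $k=0$. Suppose they hold for $k$. Then $W_k+t_kY_k$ is Toeplitz, so applying $\Pi$ to (4) gives

$$
D-A_{k+1}+t_kY_k=E_k+t_k\Pi B_k .
$$

Since $E_k\in\operatorname{ran}Q$, Step 2 gives $E_{k+1}=E_k+t_kQB_k$. Step 3 then gives $Y_{k+1}=\Pi B_k-QB_k=PB_k$. This is (5), and it implies the assertions for $k+1$. □

**Theorem 1** *If positive parameters $\mu_k$ satisfy (1), then $\operatorname{dist}(A_k,S)\to0$. In particular, if $A^*$ is the unique solution of (2), then $A_k\to A^*$.*

*Proof* By Step 3, $A_{k+1}-W_{k+1}=t_k(Y_k-Y_{k+1})\to0$. It therefore suffices to show that $d_k=\operatorname{dist}(W_k,S)\to0$.

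By (4), $\|X_{k+1}-W_k\|_*\le\sqrt n\,t_k\|Y_k-B_k\|_F\le2nt_k$. Hence

$$
\langle B_k,W_k\rangle\ge\|X_{k+1}\|_*-2nt_k\ge\|W_k\|_*-4nt_k .
$$

Let $C\in S$ be nearest to $W_k$. Then $\langle B_k,C\rangle\le f^*$ and $W_k-C\in\operatorname{ran}Q$, so (5) yields

$$
\begin{aligned}
d_{k+1}^2&\le\|W_k-C-t_kQB_k\|_F^2\\
&\le d_k^2-2t_k\langle B_k,W_k-C\rangle+nt_k^2\\
&\le d_k^2-2t_k(\|W_k\|_*-f^*)+9nt_k^2 .
\end{aligned} \tag{6}
$$

Fix $\varepsilon>0$. The nuclear norm has compact sublevel sets, so there is $\delta>0$ such that $\|W\|_*\ge f^*+\delta$ whenever $W\in\mathcal F$ and $\operatorname{dist}(W,S)\ge\varepsilon$. For all large $k$ we have $9nt_k\le\delta$ and $9nt_k^2\le\varepsilon^2$, and then (6) gives

$$
d_{k+1}^2\le
\begin{cases}
d_k^2-\delta t_k, & d_k\ge\varepsilon,\\
2\varepsilon^2, & d_k<\varepsilon .
\end{cases}
$$

The first case cannot persist forever, because $\sum t_k=\infty$. Once the second case has occurred, the two bounds keep $d_k^2\le2\varepsilon^2$ for all later $k$. As $\varepsilon$ is arbitrary, $d_k\to0$. □

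### 3.2 The case of several solutions

Theorem 1 does not exclude an endless drift along $S$. To exclude it, we account for the averaging through the convex-concave function

$$
\ell_t(W,B)=\langle W,B\rangle-\tfrac t2\|NB\|_F^2 .
$$

Several ideas here are borrowed. That a projected proximal map is again a proximal map on the subspace, which motivates $\ell_t$, is an instance of the proximal compositions of Combettes [5]. Lemma 2 is the usual estimate for alternating direction methods; compare [10, 11]. Comparison with a moving solution appears in [1, 2], and the use of semialgebraic curves to control a solution path appears in [8].

**Lemma 2** *Let $C\in\mathcal F$, $G\in\mathcal B$ and $t=t_k$, and put $\Psi(W,Y)=\|W-C\|_F^2+t^2\|Y-PG\|_F^2$. Then*

$$
\Psi(W_{k+1},Y_{k+1})-\Psi(W_k,Y_k)\le2t\,[\ell_t(C,B_k)-\ell_t(W_{k+1},G)] .
$$

*Proof* By (4), $A_{k+1}=X_{k+1}+tNB_k$ and $\langle X_{k+1},G-B_k\rangle\le0$. Therefore

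$$
\langle A_{k+1},G-B_k\rangle\le t\langle NB_k,NG-NB_k\rangle\le\tfrac t2\big(\|NG\|_F^2-\|NB_k\|_F^2\big). \tag{7}
$$

Now use (5), the relation $t(Y_{k+1}-Y_k)=W_{k+1}-A_{k+1}\in\operatorname{ran}P$, and the inequality $\|x\|_F^2-\|y\|_F^2\le2\langle x-y,x\rangle$. The difference to be estimated is at most

$$
\begin{aligned}
&2\langle W_{k+1}-W_k,W_{k+1}-C\rangle+2t^2\langle Y_{k+1}-Y_k,Y_{k+1}-PG\rangle\\
&\quad=2t\,[\langle B_k,C-W_{k+1}\rangle+\langle W_{k+1}-A_{k+1},B_k-G\rangle]\\
&\quad=2t\,[\langle C,B_k\rangle-\langle W_{k+1},G\rangle+\langle A_{k+1},G-B_k\rangle].
\end{aligned}
$$

Inserting (7) completes the proof. □

We use three general facts. Recall that a set defined by finitely many polynomial inequalities and quantifiers over real variables is semialgebraic (Tarski–Seidenberg).

**(F1)** (Minimax theorem [13, §37]) A continuous convex-concave function on a product of two nonempty compact convex sets has a saddle point.

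**(F2)** (Definable choice and monotonicity [6, §4]) Let $\Sigma\subset(0,\infty)\times\mathbb R^m$ be semialgebraic, with a nonempty fibre over each $t>0$. Then there is a map $z$ with $(t,z(t))\in\Sigma$ for all $t>0$, each coordinate of which is monotone on some interval $(0,\tau)$.

**(F3)** (Piecewise uniform asymptotics [6, §5]) Let $g:(0,\infty)^2\to\mathbb R$ be semialgebraic. There is a finite set $\Lambda\subset\mathbb Q$ with the following property. For each $r$, either $g(r,t)=0$ for all small $t$, or $g(r,t)/t^\lambda$ has a finite nonzero limit as $t\to0^+$ for some $\lambda\in\Lambda$.

**Theorem 2** *If positive nondecreasing parameters $\mu_k$ satisfy (1), then $A_k$ converges to a solution of (2), whether or not the solution is unique.*

*Proof* By the proof of Theorem 1, the sequence $W_k$ is bounded and has a cluster point $\bar W\in S$, and it suffices to show that $W_k\to\bar W$. For $r>0$ let

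$$
\mathcal U_r=\{W\in\mathcal F:\|W-\bar W\|_F\le r\},\qquad v_r(t)=\min_{W\in\mathcal U_r}\max_{B\in\mathcal B}\ell_t(W,B).
$$

Fix $R>0$ such that $\mathcal U_R$ contains every $W_k$.

*Summing Lemma 2.* For each $r$, (F1) and (F2) provide $C_r(t)\in\mathcal U_r$ and $G_r(t)\in\mathcal B$, with entries monotone for small $t$, such that

$$
\ell_t(C_r(t),B)\le v_r(t)\le\ell_t(W,G_r(t))\qquad(W\in\mathcal U_r,\ B\in\mathcal B).
$$

Since $t_k$ decreases to $0$, the bounded sequences $t_k$, $C_r(t_k)$ and $G_r(t_k)$ have absolutely summable increments. In particular, $C_r(t_k)$ tends to some $\bar C_r\in\mathcal U_r$.

Fix $r,s>0$ and put

$$
\Phi_k=\|W_k-C_r(t_k)\|_F^2+t_k^2\|Y_k-PG_s(t_k)\|_F^2 .
$$

Whenever $W_{k+1}\in\mathcal U_s$, Lemma 2 gives

$$
\Phi_{k+1}\le\Phi_k+2t_k\,[v_r(t_k)-v_s(t_k)]+\eta_k .
$$

Here $\eta_k\ge0$ is the error made by replacing $t_k$ with $t_{k+1}$ on the left. All quantities are bounded, so $\eta_k$ is at most a constant times the increments just mentioned, and $\sum\eta_k<\infty$. Also $\Phi_k-\|W_k-\bar C_r\|_F^2\to0$. Thus, if $W_p,\dots,W_q\in\mathcal U_s$,

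$$
\|W_q-\bar C_r\|_F^2\le\|W_p-\bar C_r\|_F^2+2\sum_{k=p}^{q-1}t_k\,[v_r(t_k)-v_s(t_k)]+o(1), \tag{8}
$$

where $o(1)\to0$ as $p\to\infty$, uniformly in $q\ge p$. Taking $r=s=R$ shows that $\|W_k-\bar C_R\|_F$ converges.

*Comparing two radii.* The function $g(r,t)=v_r(t)-v_R(t)$ is semialgebraic. For $r\le R$ it is nonnegative and nonincreasing in $r$. Let $\lambda(r)$ be its exponent in (F3), with $\lambda(r)=\infty$ in the vanishing case. Then $\lambda$ is monotone on $(0,R]$ and takes finitely many values, so it is constant near $0$. Hence, for every small $\varepsilon>0$, there is a constant $c$ such that

$$
g(\varepsilon,t)\le c\,g(3\varepsilon,t)\qquad\text{for all small }t. \tag{9}
$$

*Excluding escape.* Suppose that $W_k\not\to\bar W$. Choose $\varepsilon<R/3$ so small that (9) holds and $W_k\notin\mathcal U_{3\varepsilon}$ infinitely often. Let $p\to\infty$ along a subsequence with $W_p\to\bar W$, and let $q=q(p)$ be the largest index with $W_p,\dots,W_q\in\mathcal U_{3\varepsilon}$. The steps in (5) tend to $0$, so

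$$
\|W_q-\bar W\|_F\to3\varepsilon. \tag{10}
$$

Apply (8) with $(r,s)=(R,3\varepsilon)$. Since $\|W_k-\bar C_R\|_F$ converges, we get $\sum_{k=p}^{q-1}t_k\,g(3\varepsilon,t_k)\to0$. By (9), also $\sum_{k=p}^{q-1}t_k\,g(\varepsilon,t_k)\to0$.

Now apply (8) with $(r,s)=(\varepsilon,3\varepsilon)$. As $v_\varepsilon(t)-v_{3\varepsilon}(t)\le g(\varepsilon,t)$, it gives

$$
\limsup\|W_q-\bar C_\varepsilon\|_F\le\|\bar W-\bar C_\varepsilon\|_F\le\varepsilon .
$$

So $\limsup\|W_q-\bar W\|_F\le2\varepsilon$, which contradicts (10). □

## 4 Examples

Both examples use $n=3$ and

$$
D=\begin{pmatrix}1&0&1\\0&1&0\\1&0&1\end{pmatrix}.
$$

**Example 1** (Failure of (3)) Let $\Omega$ contain $-2$, $0$ and $2$, and let $\mu_k\ge1$ for all $k$. Put $w=(1,0,-1)^T/\sqrt2$ and $H=\Pi(ww^T)$, so that $H\in\operatorname{ran}P$. On the vectors $(1,0,1)^T$, $(0,1,0)^T$ and $w$, the matrix $D$ has eigenvalues $2,1,0$, and $H$ has eigenvalues $-\frac16,\frac13,\frac56$. By induction, the formulas of Lemma 1 give

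$$
W_k=D,\qquad B_k=I-\big(\tfrac56\big)^kww^T,\qquad \hat Y_{k+1}=Y_{k+1}=I-\big(\tfrac56\big)^kH .
$$

Thus $\|\hat Y_{k+1}\|_2=1+\frac16\big(\frac56\big)^k>1$. Every subgradient of the nuclear norm lies in $\mathcal B$, so (3) fails for every $k$.

**Example 2** (Several solutions) Let $\Omega=\{-2,0,2\}$. Every feasible matrix has trace $3$, and hence nuclear norm at least $3$. The matrices $xx^T$ with $x=(1,\pm1,1)^T$ are feasible and have nuclear norm $3$. The segment joining them therefore lies in $S$, so Theorem 2 covers cases that the last assertion of Theorem 1 does not.

## 5 Conclusion

The MALM algorithm moves the feasible matrix $D-E_k$ along a projected approximate subgradient of the nuclear norm, with step $\mu_k^{-1}$. Under (1), the single inequality (6) then proves convergence to the solution set, and so to the solution when it is unique. For nondecreasing parameters satisfying (1), the iterates converge to a solution even without uniqueness. The convergence theorem of [16] therefore holds on either reading, although the inclusion used in its original proof does not.
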